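# Testing Correlation in Graphs by Finding Common Motifs: Sublinear Time and the Optimal Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast one can decide whether two Erdős–Rényi graphs $\mathcal G(n,p)$ are independent or have edge correlation $\rho$ under a hidden vertex bijection. Huang and Yang gave a polynomial-time test with error $0.05$ for $p\ge n^{-1+\delta}$ and constant $\rho$. We improve this in two directions.

First, let $np=n^{\delta+o(1)}$ with $\delta\le 2/3$. For every constant $\rho$, we give a test with polynomially small error whose running time is sublinear in the number of edges. For $\delta\le1/6$ the time is $O(n^{1-\rho/8})$, which is sublinear in the number of vertices.

Second, we treat all correlations down to the information-theoretic limit, up to logarithmic factors. Put $D_*=\rho^{-2/\theta}$ with $\theta=\min\{1,\log_n(np/\rho)\}$. Detection is possible in time $\exp(D_*\operatorname{polylog} n)$, while polynomials of degree $cD_*$ cannot separate the hypotheses.

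## 1 Introduction

Two networks may describe the same objects without sharing any labels. Before aligning them, one would like to know whether they are related at all. Two standard examples are the following.

- An anonymized social network can be de-anonymized with the help of a correlated public one.
- The protein interaction networks of two species are correlated through a common ancestor.

Such networks are large, so the cost of a test matters as much as its power. We work in the usual model for this question.

**Definition 1** (Correlated Erdős–Rényi graphs). Let $\pi$ be a uniform permutation of $[n]$. Given $\pi$, the pairs $(\mathbf 1\{uv\in G_1\},\mathbf 1\{\pi(u)\pi(v)\in G_2\})$, $u<v$, are independent. Each has Bernoulli$(p)$ marginals and correlation $\rho\in(0,1]$.

Under the alternative $\mathcal H_1$, the pair $(G_1,G_2)$ has this law, denoted $\mathcal P_1$. Under the null $\mathcal H_0$, it consists of two independent $\mathcal G(n,p)$ graphs and has law $\mathcal P_0$. The *error* of a test is the sum of its Type I and Type II errors. The parameters $p\le1/2$ and $\rho$ are known.

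Huang and Yang [13, Theorem 1] showed that error $0.05$ is attainable in polynomial time if $p\ge n^{-1+\delta}$ and $\rho$ is constant. Their test counts motifs with $N_{\mathsf e}=C(\delta)\rho^{-24/\delta}$ edges in time $O(n^{N_{\mathsf e}})$. Their analysis needs $N_{\mathsf e}=o(\log n/\log\log n)$, and they ask for the optimal degree of such a test. We reduce the running time below the size of the input, remove the restriction on $\rho$, and determine the exponent of the degree.

### 1.1 Main Results

Each graph is stored in random access memory as sorted adjacency arrays together with their lengths. A degree query therefore costs $O(1)$ and an adjacency query costs $O(\log n)$.

**Theorem 1.** *Fix $\delta\in(0,1)$, $\rho\in(0,1]$ and $\epsilon>0$, and let $p=n^{-1+\delta+o(1)}$. There is a test with error $n^{-\Omega(1)}$ and running time $O(n^{\kappa+\epsilon})$, where*
$$
\kappa=\begin{cases}
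1-\dfrac{\rho}{1+\rho}\max\Big\{\dfrac14,\ \dfrac12-2\delta\Big\}, & 0<\delta\le 1/6,\\[2mm]
1+(1-\rho)\delta, & 1/6<\delta\le 2/3,\\[1mm]
\dfrac1{2(1-\delta)}+\dfrac14, & 2/3<\delta<1.
\end{cases}
$$
*For $\delta\le 1/6$ one may take $\epsilon=0$.*

The graphs have $n^{1+\delta+o(1)}$ edges. For $\delta\le2/3$ the test thus reads a polynomially small fraction of its input, however small the constant $\rho$ is. For $\delta\le1/6$ it runs in time $O(n^{1-\rho/8})$, which is less than the time needed to write down $\pi$.

For comparison, tree counting takes time $n^{2+o(1)}$ and requires $\rho^2$ to exceed Otter's constant $\alpha\approx0.338$ [16]. The algorithms of [2, 7, 13] work below this constant, but their exponents diverge as $\rho\to0$.

Theorem 1 does not cover $p=n^{-o(1)}$. The next theorem covers all the densities in [13] and allows $\rho$ to vanish. Define
$$
\theta=\min\Big\{1,\frac{\log(np/\rho)}{\log n}\Big\},\qquad D_*=\rho^{-2/\theta}.
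$$

**Theorem 2.** *For every $\delta\in(0,1)$ there are $c,C>0$ with the following property. Let $n^{-1+\delta}\le p\le1/2$ and $n\rho\min\{\rho,p\}\ge(\log n)^C$.*

1. *There is a test with error $o(1)$ and running time $\exp(D_*(\log n)^C)$.*
2. *Every polynomial $h$ of degree at most $cD_*$ in the edge indicators satisfies*
$$|\mathbb E_{\mathcal P_1}h-\mathbb E_{\mathcal P_0}h|\le C\rho\,\max_{i=0,1}\operatorname{Var}_{\mathcal P_i}(h)^{1/2}.$$
3. *For constant $\rho$ and any fixed $\delta'\in(0,\delta)$, the statistic of [13] attains error $0.05$ with motifs having $O_{\delta'}(\rho^{-2/\delta'})$ edges.*

Up to logarithmic factors, the hypothesis on $\rho$ is the information-theoretic condition for detection [5, 17]. Parts 1 and 2 match under the usual heuristic correspondence between degree $D$ and time $\exp(D\operatorname{polylog}n)$ [11]. Part 2 is a statement about polynomials and is not a lower bound for all algorithms.

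For $p=n^{-1+\delta}$ and constant $\rho$ we have $D_*\sim\rho^{-2/\delta}$. Parts 2 and 3 then show that the optimal exponent of $1/\rho$ in the degree is $2/\delta$. The bounds in [6, 13] place it between $1$ and $24/\delta$.

For polynomially small $\rho$ the exponent changes. For example, $p=n^{-1/2}$ and $\rho=n^{-1/4}$ give $D_*=n^{2/3}$, whereas $\rho^{-2}=n^{1/2}$ and $\rho^{-2/\delta}=n$.

### 1.2 Test Statistics

The tests in Theorem 1 and Theorem 2(1) have the form
$$
\mathcal T=\sum_{\mathsf M\in\mathcal M}X_{\mathsf M}(G_1)X_{\mathsf M}(G_2),\qquad\text{reject }\mathcal H_0\text{ if }\mathcal T\ge1,\tag{1}
$$
where $X_{\mathsf M}(G)$ counts embeddings of the motif $\mathsf M$ in $G$. Each motif is so rare that independent graphs share none. The family is so large that correlated graphs share at least one.

For Theorem 1, a motif consists of a small root followed by a path with chords. We schedule the chords so that the number of partial embeddings, summed over the whole family, stays in a prescribed window. All embeddings can then be listed one vertex at a time.

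We count only embeddings that start at vertices of unusually high degree. The two graphs select matched vertices in this way polynomially more often than independent sampling would. This is the source of the saving in $\rho$ in the exponent.

### 1.3 Related Work

*Polynomial-time algorithms.* The use of a large family of rare motifs is due to Barak, Chou, Lei, Schramm and Sheng [2], whose test takes time $n^{\rho^{-O(1)}}$ in part of the density range. Our chord schedule adapts the backbone and hair steps of Bhaskara et al. [3]. Bounding the cost of a subgraph search by the expected counts of intermediate patterns is standard; see Li, Razborov and Rossman [14].

*Computational hardness.* Ding, Du and Li [6] proved a lower bound of order $\rho^{-1}$ on the degree. They obtained a stronger bound for $np=n^{o(1)}$ by excluding dense subgraphs; see also [15, 16]. Our proof of Theorem 2(2) uses their expansion around a densest part. Our addition is to carry it out on isomorphism classes with a loss of only $C^{\mathsf e(H)}$ for each graph $H$, which permits degrees polynomial in $n$. The use of conditioning to rule out separation follows [1]. An analogous trade-off between time and signal is known for sparse PCA [9].

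*Information-theoretic analysis.* The detection threshold was found by Wu, Xu and Yu [17] and by Ding and Du [5]. The test in [5] searches for a dense common subgraph on at least $n/\log n$ vertices. Theorem 2(1) shows how much smaller this subgraph can be taken above the threshold.

*Graph matching.* Ding and Li [7] recover $\pi$ in polynomial time for constant $\rho$ and polynomial average degree. Near-quadratic algorithms are known above Otter's constant for polylogarithmic degree [4]. High-degree vertices were used as starting points in [8]. Paths decorated with edges to guessed seeds appear in recent work on geometric graphs [12].

### 1.4 Notation and Paper Organization

We write $\mathsf v(H)$, $\mathsf e(H)$ and $\mathsf{aut}(H)$ for the numbers of vertices, edges and automorphisms of $H$. The subgraph induced on $I$ is $H[I]$, and $(n)_k$ is the falling factorial. An *embedding* is an injective homomorphism. We always take $n$ large, and we put
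$$q=\rho p,\qquad \Phi(H)=n^{\mathsf v(H)}q^{\mathsf e(H)}.$$
Under $\mathcal H_1$, the graph $G_1\cap\pi^{-1}(G_2)$ is Erdős–Rényi with density $p^2+\rho p(1-p)\ge q$. It can therefore be coupled to contain a $\mathcal G(n,q)$.

Section 2 bounds the error of (1) under general conditions. Section 3 constructs two roots and proves Theorem 1. Section 4 proves Theorem 2, and Section 5 lists open questions. The longer proofs are in the appendices.

## 2 General Common Motif Statistic

In Sections 2 and 3, $\rho$ is constant, $a=1-\delta$ and $p=n^{-a+o(1)}$. Constants may depend on all fixed parameters.

**Marks.** Take a constant $x>0$ and a number $\sigma\in(0,1]$. In each graph, *inspect* every vertex independently with probability $\sigma$. *Mark* an inspected vertex if its degree is at least $np+\sqrt{2xnp\log n}$. Put
$$f=\sigma n^{-x},\qquad g=\sigma^2n^{-2x/(1+\rho)}.$$
Roughly, $f$ is the probability of being marked in one graph and $g$ is the probability of being marked in both.

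**Lemma 1.**

*(a) In $\mathcal G(n,p)$, condition on the presence of any given set of at most $(\log n)^2$ edges. Then any $j\le2$ given vertices are all marked with probability at most $f^jn^{o(1)}$.*

*(b) Under $\mathcal H_1$, condition on $\pi$ and identify $u$ with $\pi(u)$. Fix a set $W$ of $\lceil n/\log\log n\rceil$ vertices. There are i.i.d. indicators $(Z_u)_{u\in W}$, independent of $(G_1[W],G_2[W])$, whose mean lies in $[gn^{-o(1)},g]$. With probability $1-O(1/n)$, every $u$ with $Z_u=1$ is marked in both graphs.*

**Motifs.** Choose a *root* graph $F$ on $[r]$, a number $j\in\{1,2\}$ and a *floor* $\lambda>0$. Set $\mathcal M_r=\{F\}$ and $N_r=f^j\Phi(F)$, and declare $r$ a *chord time*.

For $t>r$, let $s(t)$ be the last chord time before $t$, and let $k_t=\max\{r-1,\lfloor s(t)/2\rfloor\}$. Let $b_t$ be the largest $b\in\{0,\dots,k_t\}$ with $N_{t-1}\,nq^{b+1}\binom{k_t}{b}\ge\lambda$. Set
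$$\mu_t=nq^{b_t+1}\binom{k_t}{b_t},\qquad N_t=N_{t-1}\mu_t,$$
and call $t$ a chord time if $b_t\ge1$.

Given $\mathsf M\in\mathcal M_{t-1}$, call *eligible* the $k_t$ vertices of $[s(t)-1]$ of smallest degree in $\mathsf M$, with ties broken by index. Add the vertex $t$, the edge $\{t-1,t\}$, and *chords* from $t$ to $b_t$ eligible vertices. The labeled graphs obtained in all such ways form $\mathcal M_t$. They have the same number of edges, and
$$N_t=f^j\,|\mathcal M_t|\,\Phi(\mathsf M)\qquad\text{for every }\mathsf M\in\mathcal M_t.\tag{2}$$

**Definition 2.** Let $\eta\in(0,\delta)$ be a constant, and put $Y=N_r/\lambda$. The design $(\sigma,x,F,j,\lambda)$ is *$\eta$-admissible* if

1. $2\le r=O(1)$ and $nq^r\le1$;
2. $1\le Y\le1/q$;
3. $g^{|I\cap[j]|}\,\Phi(F[I])\ge n^{\eta-o(1)}Y$ for every nonempty $I\subseteq[r]$.

The first two conditions keep $N_t$ in a window above the floor. The third ensures that every part of the root has many marked copies common to both graphs.

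**Lemma 2.** *For an admissible design there is a constant $C$ such that the following hold for $r\le t\le\log n$.*

*(a) If $t>r$, then $b_t\le\lfloor1/a\rfloor$ and $t-s(t)\le C$.*

*(b) We have $\lambda\le N_t\le C\lambda/(tq)$. If $t>r$ is a chord time, then also $N_t\le C\lambda nq$.*

*(c) Every motif in $\mathcal M_t$ has maximum degree at most $C$.*

Lemmas 1 and 2 are proved in Appendix B. Let $L$ be the first chord time after $\log n/\sqrt{\log\log n}$. Then
$$(\log\log n)^{O(L)}=n^{o(1)},\qquad L^{\Omega(L)}=n^{\omega(1)}.\tag{3}$$

Let $X_{\mathsf M}(G)$ count the embeddings $\varphi$ of $\mathsf M$ in $G$ for which $\varphi(1),\dots,\varphi(j)$ are marked. Let $\mathcal L_t(G)$ be the list of all such pairs $(\mathsf M,\varphi)$ with $\mathsf M\in\mathcal M_t$. Since $\rho^{-O(L)}=n^{o(1)}$, Lemma 1(a) and (2) give, for $t\le L$ and $\mathsf M\in\mathcal M_t$,
$$\mathbb EX_{\mathsf M}(G_i)\le n^{o(1)}\frac{N_t}{|\mathcal M_t|},\qquad \mathbb E|\mathcal L_t(G_i)|\le n^{o(1)}N_t.\tag{4}$$

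**Theorem 3.** *For an $\eta$-admissible design, the test (1) with $\mathcal M=\mathcal M_L$ has error at most $n^{-\eta+o(1)}$.*

### 2.1 Type I Error Control via the Size of the Family

**Proposition 1.** *For an admissible design, $\mathcal P_0(\mathcal T\ge1)\le n^{-\omega(1)}$.*

*Proof.* By independence and (4), $\mathbb E_{\mathcal P_0}\mathcal T\le n^{o(1)}N_L^2/|\mathcal M_L|$. Lemma 2(b) gives $N_L\le C\Phi(F)/q\le n^{O(1)}$.

By Lemma 2(a), there are $\Omega(L)$ chord times in $[L/2,L]$. Each multiplies the size of the family by at least $k_t\ge L/5$. Hence $|\mathcal M_L|\ge n^{\omega(1)}$ by (3), and Markov's inequality completes the proof. ∎

### 2.2 Type II Error Control via Overlap Analysis

**Proposition 2.** *For an $\eta$-admissible design, $\mathcal P_1(\mathcal T=0)\le n^{-\eta+o(1)}$.*

The proof, in Appendix A.1, is a second moment computation in the intersection graph. One embedding may leave another and return to it many times. While it is away, the number of continuations grows by at most the width $C/(tq)$ of the window. The return costs a factor $O(Lq)$, so the two effects almost cancel.

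*Proof of Theorem 3.* Add the bounds in Propositions 1 and 2. ∎

## 3 Admissible Roots: Construction and Running Time Guarantees

Once $\mathcal L_L(G_1)$ and $\mathcal L_L(G_2)$ are known, sorting them by motif decides whether $\mathcal T\ge1$. It remains to construct these lists.

Each graph is $\mathcal G(n,p)$ under both hypotheses. We bound the work on the event that all degrees are at most $2np$, which fails with probability $n^{-\omega(1)}$. Throughout, $\eta$ is a sufficiently small constant.

### 3.1 A Near-Clique Root for All Densities

Let $r\ge3$ be the least integer with $\Phi(K_r)<n^2q=\Phi(K_2)$. Then $r=O(1)$. Form $F$ by joining the vertex $r$ to the vertices $1,\dots,b$ of a clique on $[r-1]$, where $b$ is the least number that gives $\Phi(F)<n^2q$. Minimality gives
$$2\le b\le r-1,\qquad nq^b<1,\qquad (nq)^2\le\Phi(F)<n^2q.\tag{5}$$
Take
$$\sigma=1,\qquad j=2,\qquad x=\tfrac12(1+\rho)(\delta-\eta),\qquad\lambda=(fnq)^2.$$
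Then $g=n^{\eta-\delta}$ and $Y=\Phi(F)/(nq)^2$.

**Lemma 3.** *This design is $\eta$-admissible.*

*Proof.* Conditions 1 and 2 follow from (5). For $|I|=1$, Condition 3 holds because $gn=n^{\eta+o(1)}/q$.

For $|I|\ge2$ it suffices to show $\Phi(F[I])\ge\Phi(F)$, since $g^2\Phi(F)=n^{2\eta+o(1)}Y$. This is trivial if $I=[r]$. If $2\le|I|\le r-1$, the choice of $r$ gives $\Phi(F[I])\ge\Phi(K_{|I|})\ge n^2q>\Phi(F)$. ∎

*Proof of Theorem 1 for $\delta>1/6$.* We count the work in three stages.

*Marked edges.* Marking costs $O(n)$. Scanning the neighbors of the marked vertices finds all edges with two marked ends, at expected cost $fn^{1+\delta+o(1)}$. Both costs are at most $f^2n^{1+2\delta+o(1)}$, because $x\le\delta$.

*Roots.* For $i=2,\dots,r-1$, list the ordered cliques $(u_1,\dots,u_i)$ with $u_1,u_2$ marked, together with their common neighborhoods. To obtain such a neighborhood, test each common neighbor of $u_1,\dots,u_{i-1}$ for adjacency to $u_i$.

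Apart from one trivial test per clique, the tests correspond to marked embeddings of $K_{i+1}$ minus an edge. By Lemma 1(a), their expected number is at most $n^{o(1)}f^2n^{i+1}p^{\binom{i+1}2-1}$. The last vertex of $F$ ranges over the stored common neighborhood of $u_1,\dots,u_b$. This produces $\mathcal L_r$ at an additional cost of $O(1)$ per entry and per clique.

*Extensions.* For each $(\mathsf M,\varphi)\in\mathcal L_{t-1}$, scan the neighbors of $\varphi(t-1)$ and test them against the images of the eligible vertices. This produces $\mathcal L_t$ at cost $n^{\delta+o(1)}|\mathcal L_{t-1}|$. By (4) and Lemma 2(b), the expected cost over all $t$ is at most $\lambda n^{1+o(1)}=f^2n^{1+2\delta+o(1)}$.

Altogether the expected work is at most $n^{\kappa'+2\eta+o(1)}$, where
$$\kappa'=\max_{i\ge3}\Big\{i+a-a\binom i2\Big\}-(1+\rho)\delta.$$
The term $i=3$ of the maximum is $1+2\delta$, and passing from $i$ to $i+1$ adds $1-ai$. For $a\ge1/3$ we therefore get $\kappa'=1+(1-\rho)\delta$. For $a<1/3$, maximizing over real $i$ gives
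$$\kappa'\le\frac1{2a}-\frac12+\frac{17a}8\le\frac1{2a}+\frac14.$$

Take $\eta\le\epsilon/4$, and accept $\mathcal H_0$ if the computation exceeds $n^{\kappa+\epsilon}$ steps. By Markov's inequality this happens with probability $n^{-\Omega(1)}$. Theorem 3 bounds the remaining error. ∎

### 3.2 A Cycle Root and Time Below $n$

Let $\delta\le1/6$ and $k=\lfloor1/(2\delta)\rfloor-1\ge2$. Then $(2k+2)\delta\le1<(2k+4)\delta$, and hence
$$k\delta>\max\{\tfrac14,\ \tfrac12-2\delta\}.\tag{6}$$
Let $F$ be the cycle $1,2,\dots,2k$, and take
$$j=1,\qquad x=k\delta,\qquad\sigma=n^{\eta-x\rho/(1+\rho)},\qquad\lambda=f\Phi(F)=\sigma n^{x+o(1)}.$$

Here $Y=1$, $g=n^{2\eta-2x}$ and $\Phi(F)=n^{2x+o(1)}$. Every other nonempty induced subgraph of $F$ is a forest, so it has $\Phi\ge n\ge n^{2x}$. Also $nq^{2k}\le1$. The design is therefore $\eta$-admissible.

Just before a chord time, the list $\mathcal L_t$ is too large to construct. We skip those times by searching from both ends.

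**Lemma 4.** *With probability $1-n^{-1+o(1)}$, any two vertices of $\mathcal G(n,p)$ are joined by $O(1)$ paths with at most $k+1$ edges.*

*Proof.* Let $2\le\ell\le k+1$. The probability that some pair is joined by six internally disjoint paths of length $\ell$ is at most $n^2(n^{\ell-1}p^\ell)^6\le n^{-1+o(1)}$.

Suppose this happens for no such $\ell$. Let $P_\ell$ be the largest number of paths of length at most $\ell$ between two vertices, so $P_1\le1$. A maximal internally disjoint family of paths of length $\ell$ between two vertices has at most $5\ell$ inner vertices. Every path of length $\ell$ with the same ends passes through one of them. Hence $P_\ell\le P_{\ell-1}+5\ell P_{\ell-1}^2$. ∎

*Proof of Theorem 1 for $\delta\le1/6$.* We also work on the event of Lemma 4, and show that each stage has expected cost at most $\sigma n^{1+o(1)}$.

*Roots.* Generate the inspected vertices by sampling the geometric gaps between them, and query their degrees. The expected number of marked vertices is at most $\sigma n^{1-x+o(1)}$. From each, list the at most $n^{x+o(1)}$ paths of length $k$ and sort them by their last vertex. Pairing internally disjoint paths with the same ends gives $\mathcal L_r$. By Lemma 4, each path is in $O(1)$ candidate pairs.

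*Extensions.* Let $s<t$ be consecutive chord times. Since $1/a<2$, we have $b_t=1$. Lemma 2(b), together with $N_r=\lambda$, gives $N_s\le C\lambda nq$. Hence
$$\lambda\le N_t\le C\lambda L(nq)^{t-s+2}/n,$$
which forces $t-s\ge2k$. For each $(\mathsf M,\varphi)\in\mathcal L_s$, do the following.

1. List its extensions in $\mathcal L_{t-k}$ by scanning neighbors.
2. List all paths of length $k+1$ that start in the image of $\varphi$, and sort them by their last vertex.
3. For each extension from step 1, look up the paths that end at $\varphi(t-k)$. Read each as $\varphi(i),\varphi(t),\varphi(t-1),\dots,\varphi(t-k)$. Keep it if $i$ is eligible and the resulting map is injective.

This produces exactly $\mathcal L_t$.

In step 1, every scanned neighbor gives an extension unless it is already used. In step 3, each lookup returns $O(L)$ paths by Lemma 4. These two steps therefore cost $n^{o(1)}\sum_{u=s}^{t-k}|\mathcal L_u|$. For $u$ in this range,
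$$N_u\le N_{t-k}=\frac{N_{t-1}}{(nq)^{k-1}}\le\frac{C\lambda n}{(nq)^k}=\sigma n^{1+o(1)}.$$
The expected cost of step 2 is at most
$$n^{o(1)}N_s(np)^{k+1}\le\sigma n^{(2k+2)\delta+o(1)}\le\sigma n^{1+o(1)}.$$

Accept $\mathcal H_0$ if the computation exceeds $\sigma n^{1+\eta}$ steps. By (6), this bound is at most $n^\kappa$ for small $\eta$. Markov's inequality and Theorem 3 show that the error is $n^{-\Omega(1)}$. ∎

## 4 Extension to Vanishing Correlation via Balanced Motifs

We now allow $\rho$ to depend on $n$. We have $\delta\le\theta\le1$ and $(n/D_*)^\theta=n\rho\min\{\rho,p\}$. The hypothesis of Theorem 2 therefore gives $D_*\le n/(\log n)^C$. The relevant motifs have about $1-\theta$ vertices per edge.

### 4.1 Construction of a Balanced Family

Let $\beta>1$ and let $v\ge12\beta$ be an integer. Put $c_t=\lfloor\beta t\rfloor-\lfloor\beta(t-1)\rfloor-1$, so that $0\le c_t<\beta$.

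Start from the path $1,2,\dots,v$. Each $t\in[v]$ chooses $c_t$ chords among the pairs $\{t,t+i\}$ with $2\le i\le\lfloor(v-1)/2\rfloor$, where indices are taken modulo $v$. Each vertex has at least $v/3$ such pairs, and no pair is available to two vertices. Let $\mathcal B(v,\beta)$ be the resulting family. Its members have $m=\lfloor\beta v\rfloor-1$ edges.

**Lemma 5.**

*(a) Every subgraph $H$ of a member of $\mathcal B(v,\beta)$ has $\mathsf e(H)\le\beta\,\mathsf v(H)$.*

*(b) Let $v\le n$, and let $\mathbf H$ be the image of a uniform member under a uniform injection $[v]\to[n]$. Every edge set $S$ satisfies $\mathbb P[S\subseteq\mathbf H]\le s^{|S|}$, where $s=9\beta v^{-1}(v/n)^{1/\beta}$.*

*Proof.* (a) Split $V(H)$ into maximal intervals of $[v]$. An interval of $k$ vertices contains $k-1$ path edges, and its vertices choose fewer than $\beta k+1-k$ chords. Now sum over the intervals.

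(b) By (a), we may assume $\mathsf v(S)\ge|S|/\beta$. The image then contains $V(S)$ with probability at most $(v/n)^{|S|/\beta}$.

Given the image, any $k$ specified pairs in it lie on the path with probability at most $2^k/(v)_k\le(2e/v)^k$. Given the injection, any $k$ specified pairs are chords with probability at most $(3\beta/v)^k$. Summing over the ways to split $S$ into path edges and chords gives $((2e+3\beta)/v)^{|S|}\le(9\beta/v)^{|S|}$. ∎

We use the following standard form of the theorem of Frankston, Kahn, Narayanan and Park [10].

**Spread lemma.** *There is an absolute constant $K_0$ with the following property. Let $\mathbf H$ be a random $m$-element subset of a finite set $\Omega$, with $m\ge2$. Suppose that $\mathbb P[S\subseteq\mathbf H]\le s^{|S|}$ for all $S$, and that $K_0s\log m\le1$. Keep each element of $\Omega$ independently with probability $K_0s\log m$. Then, with probability at least $1/2$, the kept set contains a member of the support of $\mathbf H$.*

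### 4.2 Detection Guarantees

*Proof of Theorem 2(1).* We reject $\mathcal H_0$ if $G_1$ and $G_2$ have a common subgraph with $v$ vertices and $m$ edges. Trying all partial bijections of size $v$ decides this in time $n^{2v+O(1)}$.

Let $\Lambda=(\log n)^4$. In both cases below, $v\le2\Lambda^{3/\delta}D_*$. For large $C$ this gives $v\le n$ and the stated running time.

**Case 1: $\rho\ge ep\Lambda^2$.** Define $\beta$ by $n^{1/\beta}=\rho/(p\Lambda^2)$. Then $1<\beta\le\log n$ and $1-1/\beta\ge\theta$. Take
$$v=\big\lceil(\Lambda^3/\rho^2)^{1/(1-1/\beta)}\big\rceil,\qquad m=\lfloor\beta v\rfloor-1,$$
so that $\Lambda^3\le\rho^2v^{1-1/\beta}\le2\Lambda^3$.

Under $\mathcal H_0$, use $m\ge v/2$ and $\beta v\le m+2$. The probability of rejection is at most
$$\binom nv n^v\binom{\binom v2}{m}p^{2m}\le\Big(\frac{en^2}v\Big)^v(evp^2)^m\le n^4\big(e^3n^{2/\beta}p^2v^{1-1/\beta}\big)^m\le n^4\Big(\frac{2e^3}\Lambda\Big)^m.$$
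This tends to zero because $m\ge\Lambda^3/2$.

Under $\mathcal H_1$, the parameter in Lemma 5(b) satisfies $s\le9\beta q/\Lambda$. Hence $K_0s\log m=O(q/\log^2n)$. The intersection graph thus contains the union of $\lceil\log n\rceil$ independent copies of $\mathcal G(n,K_0s\log m)$. By the spread lemma, it contains a member of $\mathcal B(v,\beta)$ with probability at least $1-2^{-\log n}$.

**Case 2: $\rho<ep\Lambda^2$.** Take $v=\lceil\Lambda^3/\rho^2\rceil$, $N=\binom v2$ and $m=\lceil N(p^2+q/4)\rceil$. Note that
$$\frac{p^2+q}{q^2}=\frac{1+\rho/p}{\rho^2}\le\frac{4v}\Lambda.$$

Under $\mathcal H_0$, Bernstein's inequality shows that a given partial bijection has at least $m$ common edges with probability at most
$$\exp\Big(-\frac{Nq^2}{32(p^2+q)}\Big)\le\exp\Big(-\frac{\Lambda(v-1)}{256}\Big)=o(n^{-2v}).$$

Under $\mathcal H_1$, consider the restriction of $\pi$ to $[v]$. Its number of common edges has mean at least $N(p^2+q/2)$ and variance at most $N(p^2+q)$. By Chebyshev's inequality, it is below $m$ with probability at most $64v/(N\Lambda)=o(1)$. ∎

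*Proof of Theorem 2(3).* We apply [13, Theorem 2]. For constant $\rho$, it states that the weighted centered motif counting statistic has error at most $0.05$ for large $n$ if its family $\mathcal M$ satisfies these conditions:

- The motifs are connected, pairwise non-isomorphic and of bounded size.
- $\sum_{\mathsf M\in\mathcal M}\rho^{2\mathsf e(\mathsf M)}\ge400$.
- For some constant $\epsilon_0>0$, every nonempty subgraph $H$ of a motif has $n^{\mathsf v(H)}p^{\mathsf e(H)}\ge n^{\epsilon_0}$.

Take the isomorphism classes in $\mathcal B(v,\beta)$ with $\beta=1/(1-\delta')$. Lemma 5(a) gives the last condition with $\epsilon_0=1-\beta(1-\delta)$.

There are at least $(v/(3\beta))^{m-v+1}$ labeled members, and $m-v+1\ge\delta'm-1$. A member isomorphic to a given graph is determined by an ordered Hamilton path of that graph. There are at most $v\prod_w\deg(w)\le v(2\beta)^v$ such paths.

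The number of classes is therefore at least $(c_1v^{\delta'})^m$ for some $c_1=c_1(\delta')>0$. The second condition holds for $v=\lceil C_1\rho^{-2/\delta'}\rceil$ with $C_1=C_1(\delta')$ large. ∎

### 4.3 A Matching Lower Bound on the Degree

Below the scale $D_*$, the subgraphs of the graph that carries the correlation have at least $1-\theta$ vertices per edge. There are only $(Cm^\theta)^m$ such graphs with $m$ edges. Each carries signal $\rho^{2m}$, so the total stays small until $m$ is of order $\rho^{-2/\theta}$.

The following proposition makes this precise and contains Theorem 2(2). It is proved in Appendix A.2.

**Proposition 3.** *There are $c,C>0$, depending only on $\delta$, with the following property. If $n^{-1+\delta}\le p\le1/2$ and $D_*\le n$, then every polynomial $h$ of degree at most $cD_*$ satisfies*
$$|\mathbb E_{\mathcal P_1}h-\mathbb E_{\mathcal P_0}h|\le C\rho\max_{i=0,1}\operatorname{Var}_{\mathcal P_i}(h)^{1/2}.$$

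## 5 Discussions and Future Directions

For polynomial average degree up to $n^{2/3}$, any constant correlation can be detected without reading most of the input. As the correlation decreases, the scale $D_*$ governs both our running time and the low-degree barrier, until it reaches $n$ at the statistical threshold. Three questions remain open.

- *Optimal time.* We do not claim that the exponents in Theorem 1 are optimal. For small $\delta$, is the number of queries needed $n^{1-\Theta(\rho)}$?
- *Dense graphs.* Our exponent diverges as $\delta\to1$, because the root grows. Is sublinear time possible for every constant $\rho$ at some $\delta>2/3$?
- *Separation at high degree.* The test in Theorem 2(1) is a search procedure. For polynomially small $\rho$, we have not constructed a polynomial of degree $D_*\operatorname{polylog}n$ that separates the hypotheses in mean and variance.

## Appendix A: Proof of Propositions

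### A.1 Proof of Proposition 2

Take $W$ and $(Z_u)$ from Lemma 1(b). Let $\Gamma\subseteq G_1[W]\cap G_2[W]$ be an Erdős–Rényi graph of density $q$, independent of $(Z_u)$.

Consider pairs $(\mathsf M,\varphi)$ with $\mathsf M\in\mathcal M_L$ and $\varphi:[L]\to W$ injective. Call such a pair *present* if $\varphi$ embeds $\mathsf M$ in $\Gamma$ and $Z_{\varphi(t)}=1$ for $t\le j$. Let $X$ count the present pairs. Then $\mathcal P_1(\mathcal T=0)\le\mathbb P[X=0]+O(1/n)$.

Put $\zeta=(g/f)^j$. By (2) and (3),
$$\mathbb EX\ge n^{-o(1)}\zeta N_L.$$
Pairs with disjoint images are independent. Fix $(\mathsf M,\varphi)$ and condition on its presence. Let $\Xi$ be the conditional expected number of present pairs $(\mathsf M',\varphi')$ whose image meets $U=\varphi([L])$. Since $\operatorname{Var}X\le\mathbb EX\cdot\max\Xi$, Chebyshev's inequality reduces the proposition to the uniform bound
$$\Xi\le n^{-\eta+o(1)}\zeta N_L.\tag{7}$$

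There are $2^L=n^{o(1)}$ choices for the nonempty set $I=\{t:\varphi'(t)\in U\}$, so we fix $I$. Give a vertex pair weight $1$ if it is an edge of $\varphi(\mathsf M)$, and weight $q$ otherwise. We build $(\mathsf M',\varphi')$ in order. At each step we bound the total weight of the choices, uniformly in the earlier ones.

**The root.** Let $I_0=I\cap[r]$. If $I_0=\emptyset$, the roots have total weight at most $g^j\Phi(F)=\zeta N_r$, including the probability of their indicators $Z$. Otherwise, Condition 3 bounds their total weight by
$$L^r\,\frac{g^j\Phi(F)}{g^{|I_0\cap[j]|}\Phi(F[I_0])}\le n^{-\eta+o(1)}\frac{\zeta N_r}Y=n^{-\eta+o(1)}\zeta\lambda.$$

**A step $t>r$.** Let $\Delta=O(1)$ be the maximum degree of $\mathsf M$. The weights from any vertex to any $L$ other vertices sum to at most $\Delta+Lq\le\Delta+1$. For a given $\varphi'(t)$, the chord sets therefore have total weight at most $(\Delta+1)^{b_t}=O(1)$. This gives the following bounds.

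| Case | Total weight of step $t$ is at most |
|---|---|
| $t\notin I$ | $\mu_t$ |
| $t=\min I$ | $\mu_tL/n$ |
| $t\in I$, $t-1\in I$ | $C$ |
| $t\in I$, $t-1\notin I$ | $CLq$ |

In the first two cases, every new edge has an end outside $U$. In the last case, there are at most $L$ choices of $\varphi'(t)$, and the edge to $\varphi'(t-1)$ has weight $q$.

**The product.** Let $t_0=\max\{r,\min I\}$. If $I_0=\emptyset$, the weight up to time $t_0$ is at most $\zeta N_{t_0}L/n\le C\zeta\lambda L/(nq)$. Since $\eta<\delta$, in both cases the weight up to time $t_0$ is at most $n^{-\eta+o(1)}\zeta\lambda$.

Let $t_1<\dots<t_\ell$ be the elements of $I$ above $t_0$, where possibly $\ell=0$. Consider the block of steps $t_{i-1}+1,\dots,t_i$. If $t_i-1\in I$, it is a single step of weight at most $C$. Otherwise Lemma 2(b) bounds its weight by
$$\frac{N_{t_i-1}}{N_{t_{i-1}}}\,CLq\le\frac{C'L}{t_i}.$$
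Taking $C'\ge\max\{C,1\}$, all the blocks together have weight at most
$$\prod_{t=1}^L\frac{C'L}t\le(eC')^L=n^{o(1)}.$$
The steps after $t_\ell$ have weight at most $N_L/N_{t_\ell}\le N_L/\lambda$. Multiplying the three bounds proves (7). ∎

### A.2 Proof of Proposition 3

Let $c=c(\delta)\le1/2$ be small and put $D=cD_*$. We may assume that $D\ge1$ and $\mathbb E_{\mathcal P_0}h=0$. Then
$$\rho^2\le\rho^2D^\theta=c^\theta\le c^\delta.\tag{8}$$

In this proof, graphs are identified with their edge sets and have no isolated vertices. Let $\psi(H)=\mathsf v(H)-(1-\theta)\mathsf e(H)$. Call $H$ *sparse* if $\psi(H')\ge0$ for all $H'\subseteq H$. If $\theta=1$, every graph is sparse.

If $\theta<1$, then $n^{1-\theta}=\rho/p$, and so $(n/D)^{1-\theta}Dq=c^\theta$. In this case let $j\ge1$, $0\le i\le(1-\theta)j$ and $1\le v\le2D$ be integers. Using $v^k/k!\le e^v$ and $j-i\ge1$, we obtain
$$\frac{n^i}{i!}\binom{v^2}jq^j\le e^{2v}n^iv^{j-i}q^j\le\frac vD\,e^{2v}2^j\Big(\frac nD\Big)^i(Dq)^j\le\frac vD\,e^{2v}(2c^\delta)^j.\tag{9}$$

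**Step 1: a hidden common graph.** Define $u$ and $\tau>0$ by
$$\tau^2=\frac u{1-u}=\frac{\rho p}{1-p}.$$
Then $u\le p$ and $u\le\tau^2\le2q$. Let $K\sim\mathcal G(n,u)$. Form $G_1$ and $\pi^{-1}(G_2)$ by taking the union of $K$ with each of two independent $\mathcal G(n,p')$ graphs, where $(1-u)(1-p')=1-p$.

Let $\chi_e$ be the indicator of $e\in K$, standardized to mean $0$ and variance $1$. Given $K$, the standardized indicator of $e$ in either union has mean $\sqrt\rho\,\chi_e$. The two indicators thus have correlation $\rho$, so this construction has law $\mathcal P_1$.

Let $\mathcal E$ be the event that every subgraph of $K$ with at most $D$ edges is sparse. If it fails, $K$ has a subgraph with $j\le D$ edges and $v<(1-\theta)j$ vertices. By (9) with $i=v$,
$$\mathbb P[\mathcal E^c]\le\frac1D\sum_{j\ge1}j^2(4e^2c^\delta)^j\le\frac1{2D}\le\min\Big\{\frac12,\frac{\rho^2}{2c}\Big\}.\tag{10}$$

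**Step 2: reduction to a diagonal sum.** For an isomorphism class $H$, put
$$\phi_H(K)=\big((n)_{\mathsf v(H)}\,\mathsf{aut}(H)\big)^{-1/2}\sum_{\varphi\text{ injective}}\ \prod_{e\in H}\chi_{\varphi(e)},$$
with $\phi_\emptyset=1$. These functions are orthonormal. Define $\phi_H(G_i)$ in the same way from the standardized indicators of $G_i$. Then $\mathbb E[\phi_H(G_i)\mid K]=\rho^{\mathsf e(H)/2}\phi_H(K)$. All sums below are over classes with at most $D$ edges.

Average $h$ over separate relabelings of the two graphs. This preserves $\mathbb E_{\mathcal P_1}[h\mathbf 1_{\mathcal E}]$ and does not increase the null variance. The average has the form
$$\sum_{H,H'}\hat h_{HH'}\phi_H(G_1)\phi_{H'}(G_2),\qquad \hat h_{\emptyset\emptyset}=0,\qquad\sum_{H,H'}\hat h_{HH'}^2\le\operatorname{Var}_{\mathcal P_0}h.$$

Let $R_{HH'}=\mathbb E[\phi_H(K)\phi_{H'}(K)\mathbf 1_{\mathcal E}]$. Bessel's inequality gives $\sum_{H'}R_{HH'}^2\le R_{HH}$. We also have $2\rho^{\mathsf e(H)+\mathsf e(H')}\le\rho^{2\mathsf e(H)}+\rho^{2\mathsf e(H')}$. Conditional independence given $K$ and the Cauchy–Schwarz inequality now yield
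$$
\begin{aligned}
\big(\mathbb E_{\mathcal P_1}[h\mathbf 1_{\mathcal E}]\big)^2
&\le\operatorname{Var}_{\mathcal P_0}(h)\Big(\sum_{H,H'}\rho^{\mathsf e(H)+\mathsf e(H')}R_{HH'}^2-\mathbb P[\mathcal E]^2\Big)\\
&\le\operatorname{Var}_{\mathcal P_0}(h)\,\big(\mathbb P[\mathcal E^c]+\Sigma\big),\qquad\text{where }\Sigma=\sum_{H\ne\emptyset}\rho^{2\mathsf e(H)}R_{HH}.
\end{aligned}
$$
Moreover,
$$\mathbb P[\mathcal E]\,\mathbb E_{\mathcal P_1}h=\mathbb E_{\mathcal P_1}[h\mathbf 1_{\mathcal E}]-\operatorname{Cov}(h,\mathbf 1_{\mathcal E}),\qquad\operatorname{Cov}(h,\mathbf 1_{\mathcal E})^2\le\mathbb P[\mathcal E^c]\operatorname{Var}_{\mathcal P_1}h.$$
By (10), it remains to prove $\Sigma=O(\rho^2)$.

**Step 3: expansion in sparse graphs.** This step follows [6]. Given $H$, choose $Q\subseteq H$ minimizing $\psi$, with $Q=\emptyset$ if $H$ is sparse. Let $\mathcal J(H)$ consist of the sets $J\subseteq Q$ for which $Q\setminus J$ is sparse. Each such $J$ has two properties.

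*(i) The number $i(J)=\mathsf v(H)-\mathsf v(H\setminus J)$ is at most $(1-\theta)|J|$.* Indeed, $i(J)\le\mathsf v(Q)-\mathsf v(Q\setminus J)$ and $\psi(Q)\le\psi(Q\setminus J)$.

*(ii) The graph $H\setminus J$ is sparse.* Indeed, $\psi$ is submodular, so every $H'\subseteq H\setminus J$ satisfies
$$\psi(H')\ge\psi(H'\cup Q)-\psi(Q)+\psi(H'\cap Q)\ge0.$$

The quantity $\chi_e+\tau$ vanishes when $e\notin K$. For an injection $\varphi$, write
$$\prod_{e\in Q}\chi_{\varphi(e)}=\sum_{A\subseteq Q}(-\tau)^{|Q\setminus A|}\prod_{e\in A}(\chi_{\varphi(e)}+\tau).$$
On $\mathcal E$, the terms with $A$ not sparse vanish. Expanding the other terms gives
$$\sum_{J\in\mathcal J(H)}\gamma_J\prod_{e\in Q\setminus J}\chi_{\varphi(e)},\qquad|\gamma_J|\le(2\tau)^{|J|},$$
where $\gamma_J$ does not depend on $\varphi$. Multiply by the factors for $H\setminus Q$ and sum over $\varphi$. On $\mathcal E$ we get
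$$\phi_H=\sum_{J\in\mathcal J(H)}\gamma_J\Big(\frac{(n)_{\mathsf v(H)}\,\mathsf{aut}(H\setminus J)}{(n)_{\mathsf v(H\setminus J)}\,\mathsf{aut}(H)}\Big)^{1/2}\phi_{H\setminus J}.$$
There are at most $2^{\mathsf e(H)}$ terms, so
$$R_{HH}\le2^{\mathsf e(H)}\sum_{J\in\mathcal J(H)}(8q)^{|J|}n^{i(J)}\frac{\mathsf{aut}(H\setminus J)}{\mathsf{aut}(H)}.\tag{11}$$

**Step 4: summation.** Group the terms of (11) by the class $S$ of $H\setminus J$, by $j=|J|$ and by $i=i(J)$. Put $v=\mathsf v(S)+i$. Then $v\le2(\mathsf e(S)+j)\le2D$.

A class $H$ on $v$ vertices has $v!/\mathsf{aut}(H)$ copies on $[v]$. The class $S$ has $v!/(i!\,\mathsf{aut}(S))$ copies there, and each can be extended by $j$ edges in at most $\binom{v^2}j$ ways. Counting labeled pairs $(H,J)$ in both ways shows that, within one group,
$$\sum_{(H,J)}\frac{\mathsf{aut}(S)}{\mathsf{aut}(H)}\le\frac1{i!}\binom{v^2}j.$$
By (i), we may apply (9) when $j\ge1$, and $j=0$ forces $i=0$. There are at most $j+1$ values of $i$. Using (ii), we obtain, for an absolute constant $C_0$,
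$$\Sigma\le\sum_{\substack{S\text{ sparse},\ j\ge0\\(S,j)\ne(\emptyset,0)}}(C_0\rho^2)^{\mathsf e(S)+j}.$$

A connected sparse graph with $m$ edges and $v\le2m$ vertices is a spanning tree plus $k=m-v+1\le\theta m+1$ further edges. There are at most $4^v$ unlabeled trees on $v$ vertices. Hence there are at most $4^v\binom{v^2}k\le(4e)^vv^k$ such graphs.

Summing over $v$ gives at most $(C_1m^\theta)^m$ connected sparse graphs with $m$ edges. The edge counts of the components of a general graph can be chosen in at most $2^m$ ways. So there are at most $(2C_1m^\theta)^m$ sparse graphs with $m$ edges.

By (8), for small $c$ we have $C_0\rho^2\le1/2$ and $2C_0C_1\rho^2m^\theta\le1/2$ for all $m\le D$. Therefore
$$\Sigma\le2C_0\rho^2+2\sum_{m\ge1}2C_0C_1\rho^2\,m\,2^{1-m}=O(\rho^2).\qquad∎$$

## Appendix B: Proof of Lemmas

### B.1 Proof of Lemma 1

Write $T=\sqrt{2xnp\log n}$. Then $(\log n)^2=o(T)$ and $T=o(np)$.

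(a) Disregard the conditioned edges and, if $j=2$, the edge between the two vertices. The remaining degrees are independent and dominated by $\mathrm{Bin}(n,p)$. Each must be at least $np+(1-o(1))T$. By Bernstein's inequality, this has probability at most $n^{-x+o(1)}$. The inspections contribute the factor $\sigma^j$.

(b) Let $\epsilon_n=(\log\log n)^{-1/4}$. For $u\in W$, let $E_u$ be the event that, in both graphs, the number of neighbors of $u$ outside $W$ exceeds its mean by at least $(1+\epsilon_n)T$. These events are independent of each other and of the edges inside $W$.

Fix $M$ and $\epsilon'>0$. Split $[n]\setminus W$ into $\ell=\lfloor(\log n)/M\rfloor$ blocks whose sizes differ by at most one. Since $np/\ell\to\infty$, the two standardized neighbor counts in a block converge in law to standard normal variables with correlation $\rho$.

Two such variables both exceed $z$ with probability $\exp(-(1+o_z(1))z^2/(1+\rho))$ as $z\to\infty$. For large $n$, the event $E_u$ holds if both standardized counts exceed $z=(1+\epsilon')\sqrt{2xM}$ in every block. The blocks are independent. Letting $n\to\infty$, then $M\to\infty$ and $\epsilon'\to0$, we get
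$$\mathbb P[E_u]\ge n^{-2x/(1+\rho)-o(1)}.$$

Let $Z_u$ indicate that $E_u$ holds and that $u$ is inspected in both graphs. If necessary, thin it by an independent coin so that its mean is at most $g$.

By Chernoff's bound, with probability $1-O(1/n)$, every $u\in W$ has at least $(|W|-1)p-2\sqrt{|W|p\log n}$ neighbors inside $W$ in each graph. The shortfall from $|W|p$ is $o(\epsilon_nT)$. On this event, $Z_u=1$ implies that $u$ is marked in both graphs. ∎

### B.2 Proof of Lemma 2

Let $B=\lfloor1/a\rfloor$. We first show by induction that $\lambda\le N_t\le(B+1)\lambda/q$. For $t=r$ this follows from Condition 2.

Assume it for $t-1$. Since $nq\ge1$, the choice $b=0$ is allowed, so $b_t$ is well defined. We then have
$$\lambda\le N_t\le(B+1)\lambda\,n\,(q\log n)^{b_t}.$$
As $(B+1)a>1$, this forces $b_t\le B$.

If $b_t=k_t$, then $\mu_t\le nq^r\le1$ and the upper bound persists. If $b_t<k_t$, the maximality of $b_t$ gives
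$$N_t<\frac{(b_t+1)\lambda}{(k_t-b_t)\,q}.\tag{12}$$
This completes the induction.

A step without chords multiplies $N_t$ by $nq=n^{\delta+o(1)}$. Hence $t-s(t)=O(1)$, which completes (a).

It follows that $k_t=t/2+O(1)$. For $t$ above a constant, (12) then applies and gives $N_t\le C\lambda/(tq)$. For bounded $t$, this bound follows from the induction. At a chord time $t>r$ we have $\mu_t\le nq\cdot tq$, which together with the bound on $N_{t-1}$ gives $N_t\le C\lambda nq$. This proves (b).

For (c), a motif in $\mathcal M_{t-1}$ has $O(t)$ edges. An eligible vertex has degree at most that of each of the $t/2-O(1)$ ineligible vertices of $[s(t)-1]$. Its degree is therefore $O(1)$, and this is trivial for bounded $t$. So a vertex receives a chord only while its degree is bounded. Apart from such chords, it receives $O(1)$ edges when it is created and one from its successor. ∎
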